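# On a reverse entropic uncertainty principle for elliptical log-concave wave functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Białynicki-Birula & Mycielski inequality bounds the sum of the position and momentum Shannon entropies of an $n$-dimensional wave function from below by $n\log(\pi e)$. We ask how large this sum can be for a nonnegative log-concave wave function. In the elliptical case, and for all sufficiently large $n$, we prove that the maximizers are exactly the uniform distributions on ellipsoids, with a stability estimate that is linear in total variation. The maximum is $n\log(2\pi e)-1+o(1)$. The uniform distribution, which Zozor and Vignat placed among the asymptotic minimizers on numerical evidence from Rényi entropies, is thus the worst case for the Shannon entropy. The constant $2\pi e$ also appears without ellipticity. It is asymptotically sharp for nonnegative log-concave wave functions that are isotropic in each of $o(n)$ blocks of coordinates, and it is attained exactly by exponential wave functions on several families of convex cones. Whether the bound $n\log(2\pi e)$ holds for all nonnegative log-concave wave functions is left open.

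*Keywords:* entropic uncertainty relation, reverse inequality, log-concavity, elliptical distributions, Student-r distributions.

## 1. Introduction

Let $\Psi$ be a function of unit norm in $L^2(\mathbb R^n)$, with Fourier transform $\widehat\Psi(p)=(2\pi)^{-n/2}\int\Psi(x)e^{-ip^tx}\,dx$. Let $X$ and $\widetilde X$ be the conjugate random vectors with probability density functions (pdfs) $|\Psi|^2$ and $|\widehat\Psi|^2$, and let $H$ denote the Shannon entropy. The Białynicki-Birula & Mycielski inequality (B.B.M.I.) [1,2] reads

$$
S(\Psi):=H(X)+H(\widetilde X)\ \ge\ n\log(\pi e). \tag{1}
$$

Equality requires a Gaussian wave function, but the rate $S/n$ can tend to $\log(\pi e)$ along non-Gaussian families. Abe and Rajagopal [3] observed this for Cauchy vectors, and Zozor and Vignat [4] proved it for Student-t vectors. The latter authors drew the same conclusion for Student-r vectors, including uniform ones, from numerical evaluations of Rényi entropies. They suggested that little more than ellipticity might be needed. The same behavior was later found for harmonic and hydrogenic states [5,6].

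We consider the opposite question: how far above the bound (1) can such a wave function lie, and which one lies farthest? The phase has to be fixed, since a quadratic phase makes $S$ arbitrarily large even for a Gaussian. As in [4], we therefore take $\Psi\ge0$ throughout. For the shape, the natural assumption is log-concavity, under which the entropy power inequality and the logarithmic Sobolev inequality have reverse forms [7,8].

Our main result (Theorem 7) gives absolute constants $n_0$ and $c>0$ such that, for $n\ge n_0$ and every elliptical log-concave $\Psi\ge0$,

$$
S(\Psi)\ \le\ S_n-c\,n\,\inf_{\mathcal E}\left\|\Psi^2-\frac{\mathbf 1_{\mathcal E}}{|\mathcal E|}\right\|_1,
\qquad S_n=n\log(2\pi e)-1+o(1). \tag{2}
$$

Here $\mathcal E$ runs over all ellipsoids, and $S_n$ is the entropy sum of the uniform distribution on any one of them.

To our knowledge, no reverse form of (1) under log-concavity has been studied before. Maximization of the entropy sum was proposed in [9] as a way of selecting atomic wave functions. The standard upper bound on $S$ uses the variances of $X$ and $\widetilde X$, and it is infinite for the maximizer in (2). Christ [10] studied the sets of given volume whose indicators have the largest Fourier transform in $L^q$, $q>2$, which is a minimization problem for Rényi entropies. The Mellin diagonalization used below is classical [11,12]. It has recently been applied to sharp lower uncertainty bounds in high dimension; see [13] and the work of OpenAI discussed there.

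The plan is the following.

- In Section 2 we express the entropy sum of an elliptical wave function in logarithmic coordinates. Its leading term is governed by a reverse form of Beckner's logarithmic uncertainty inequality.
- In Section 3 we evaluate the sum in the uniform and Student-r cases, and then prove (2).
- We close that section with three non-elliptical classes: block-isotropic wave functions, polytopes and cones.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. We denote the digamma function by $\psi$, and we set $\nu=n/2$ and $\sigma_n=2\pi^{\nu}/\Gamma(\nu)$.

## 2. The entropy sum in the elliptical case

The sum $S$ is invariant under invertible affine changes of variable. For elliptical wave functions it is therefore enough to treat the isotropic case $\Psi(x)=\varphi(\|x\|)$. We set

$$
Y=n\log\|X\|,\qquad V=\log\frac{\|\widetilde X\|}{\nu},\qquad
g(y)=\sqrt{\sigma_n/n}\;e^{y/2}\varphi(e^{y/n}). \tag{3}
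$$

Then $g^2$ is the pdf of $Y$, and a dilation of $\Psi$ translates $g$. Quantities attached to the uniform distribution on the unit ball carry the index $0$. In particular,

$$
g_0(y)=e^{y/2}\,\mathbf 1_{y<0}.
$$

We will also use

$$
\Phi(t)=\int g(y)g(y-t)\,dy,\qquad
\ell(\tau)=\log2+\operatorname{Re}\psi\!\left(\frac n4+\frac{in\tau}2\right),\qquad
\kappa_n(t)=\frac{2}{n}\,\frac{e^{-t/2}}{1-e^{-2t/n}}.
$$

Gauss's integral for $\psi$ and the inequalities $1/x\le(1-e^{-x})^{-1}\le1+1/x$ give

$$
\ell(\tau)-\ell(0)=\int_0^\infty(1-\cos\tau t)\,\kappa_n(t)\,dt,
\qquad
\frac{e^{-t/2}}t\le\kappa_n(t)\le e^{-t/2}\left(\frac1t+\frac2n\right). \tag{4}
$$

Beckner [11] proved that $E\log\|X\|+E\log\|\widetilde X\|\ge\log2+\psi(n/4)$. For a monotone profile there is a sharp bound in the other direction.

**Theorem 1.** *Let $n\ge1$, let $\varphi\ge0$ be nonincreasing, and assume that $E\log^2\|X\|<\infty$. Then*

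$$
E\log\|X\|+E\log\|\widetilde X\|=\log2+\psi(n/2)-\Delta,
\qquad
\Delta:=\int_0^\infty\big(\Phi(t)-e^{-t/2}\big)\kappa_n(t)\,dt. \tag{5}
$$

*The integrand is nonnegative, and $\Delta=0$ if and only if $X$ is uniform on a ball. Moreover, for every real $b$,*

$$
E\big(\log\|\widetilde X\|-\ell(0)+b\big)^2\ \lesssim\ 1+E\big(\log\|X\|-b\big)^2. \tag{6}
$$

**Proof.** Write $g(y)=e^{y/2}w(y)$, where $w$ is nonincreasing. The function

$$
R(t):=e^{t/2}\Phi(t)=\int e^y\,w(y)\,w(y-t)\,dy \tag{7}
$$

is nondecreasing, and $R(0)=1$. Hence $\Phi(t)\ge e^{-t/2}$ for $t\ge0$. Equality holds for all $t\ge0$ exactly when $w$ is constant on its support.

Let $G(\tau)=(2\pi)^{-1/2}\int g(y)e^{i\tau y}dy$, and let $T$ have pdf $|G|^2$. Its characteristic function is $\Phi$, so for $x>0$ the truncation inequality gives

$$
\Pr(|T|>x)\le x\int_0^{2/x}\big(1-\Phi(t)\big)\,dt\le\frac1x. \tag{8}
$$

By (4), $0\le\ell(\tau)-\ell(0)\le\frac12\log(1+4\tau^2)+4/n$. It follows that $E(\ell(T)-\ell(0))^2\lesssim1$.

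The Mellin diagonalization of the radial Fourier transform [12] states that replacing $\Psi$ by $\widehat\Psi$ replaces $G(\tau)$ by

$$
e^{i\theta(\tau)}G(-\tau),\qquad
e^{i\theta(\tau)}=2^{in\tau}\,\frac{\Gamma(n/4+in\tau/2)}{\Gamma(n/4-in\tau/2)}. \tag{9}
$$

Here $\theta'=n\ell$. Differentiating (9) shows that multiplication of $\widehat\Psi$ by $\log\|p\|$ corresponds, unitarily, to the operation

$$
g\mapsto\ell(D)g-\frac yn\,g,
$$

where $\ell(D)$ is the Fourier multiplier with even symbol $\ell$. Both terms belong to $L^2$. The triangle inequality gives (6), and the scalar product with $g$ gives

$$
E\log\|X\|+E\log\|\widetilde X\|=E\,\ell(T)=\ell(0)+\int_0^\infty\big(1-\Phi(t)\big)\kappa_n(t)\,dt.
$$

Gauss's integral also gives $\int_0^\infty(1-e^{-t/2})\kappa_n(t)\,dt=\psi(n/2)-\psi(n/4)$, and (5) follows. ∎

We call an isotropic $\Psi\ge0$ *admissible* if $\varphi$ is nonincreasing, $g$ is log-concave and $\operatorname{Var}(\log\|X\|)\le n$. An elliptical wave function is admissible if its isotropic form is.

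For $n\ge2$, every elliptical log-concave wave function is admissible. Indeed, $\log\varphi$ is then concave and nonincreasing, so $g$ is log-concave. Furthermore, the function $s\mapsto\Gamma(s)^{-1}\int_0^\infty r^{s-1}\varphi^2(r)\,dr$ is log-concave on $(0,\infty)$ by [14]. The second derivative of its logarithm at $s=n$ gives, for all $n\ge1$,

$$
\operatorname{Var}(\log\|X\|)\le\psi'(n)\le2/n. \tag{10}
$$

The class also contains the Student-t wave functions of [4] with $m\ge1$ degrees of freedom and $n\ge2$. For these the variance is $\frac14\big(\psi'(n/2)+\psi'(m/2)\big)$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
S(\Psi)=A_n-n\Delta+H(Y)+H(V), \tag{11}
$$

*where*

$$
A_n:=2\log\sigma_n-\log n+n\big(\log2+\psi(n/2)\big)=n\log(2\pi e)-\log\pi-1+O(1/n).
$$

*Uniformly over admissible wave functions with $n\ge2$,*

$$
S(\Psi)=n\log(2\pi e)-n\Delta+O(\log n). \tag{12}
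$$

**Proof.** Polar coordinates give

$$
H(X)=\log\frac{\sigma_n}{n}+nE\log\|X\|+H(Y),\qquad
H(\widetilde X)=\log\sigma_n+nE\log\|\widetilde X\|+H(V).
$$

Adding these and using (5) proves (11). The expansion of $A_n$ follows from Stirling's formula and from $\psi(\nu)=\log\nu-1/n+O(n^{-2})$.

For an admissible wave function, $\operatorname{Var}Y\le n^3$, and $\operatorname{Var}V\lesssim n$ by (6). Both entropies in (11) are therefore at most $C\log n$.

For the lower bounds, the monotonicity of $w$ gives $g(y)^2\le\int_{-\infty}^yg^2$. Hence

$$
0\le g\le1, \tag{13}
$$

and so $H(Y)\ge0$. By (9) and the one-dimensional B.B.M.I., $H(V)+\log n+H(T)\ge\log(\pi e)$. Finally, comparison with the Cauchy pdf and (8) give $H(T)\le E\log\big(\pi(1+T^2)\big)\lesssim1$. ∎

## 3. Cases of maximal uncertainty

By (12), the uniform distribution maximizes $S$ over the admissible class up to an error $O(\log n)$. We first compute its entropy sum, and then remove this error.

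We will use two bounds on Bessel functions of order $\alpha\ge1$, valid for $x>0$:

$$
|x^2-\alpha^2|^{1/4}|J_\alpha(x)|\le1,\qquad |J_\alpha(x)|\le\alpha^{-1/3}. \tag{14}
$$

The first follows from [15, §8.5 and §13.74], and the second from [16]. Applying the first for $x\ge2\alpha$ and the second for $x\le2\alpha$, we obtain

$$
|J_\alpha(x)|\lesssim\alpha^{1/6}x^{-1/2}. \tag{15}
$$

### 3.1. The uniform case

The Hankel form of the radial Fourier transform shows that $V$ has pdf $\widetilde g^{\,2}$, where

$$
\widetilde g(v)=\frac1{\sqrt n}\int g(y)\,\big[xJ_{\nu-1}(x)\big]_{x=\nu e^{v+y/n}}\,dy. \tag{16}
$$

The linear map $g\mapsto\widetilde g$ extends to an isometry of $L^2(\mathbb R)$. For the unit ball it gives $\widetilde g_0(v)=\sqrt n\,J_\nu(\nu e^v)$, in agreement with [4].

**Theorem 3.** *As $n\to\infty$, $H(V_0)\to\log\pi-1$. Consequently, the entropy sum of the uniform distribution on an ellipsoid is*

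$$
S_n=n\log(2\pi e)-1+o(1).
$$

**Proof.** Put $z=e^v$ and $F_n(v)=nJ_\nu^2(\nu z)$. By (14), $F_n\le2|z^2-1|^{-1/2}$. For $z\le\frac12$ we also have $F_n\le n(ez/2)^n\lesssim z$, because $|J_\nu(x)|\le(x/2)^\nu/\Gamma(\nu+1)$.

Since $|F\log F|\lesssim F^{1/2}+F^{3/2}$, both $F_n$ and $F_n\log F_n$ are dominated by a fixed integrable function of $v$. It is therefore enough to find their limiting integrals over compact intervals that do not contain $v=0$.

For $v>0$, write $z=\sec\beta$, so that $dv=\tan\beta\,d\beta$. Debye's formula [15, §8.41] gives, uniformly on compact subsets of $0<\beta<\pi/2$,

$$
F_n=\frac4{\pi\tan\beta}\cos^2\!\Big(\nu(\tan\beta-\beta)-\frac\pi4\Big)+o(1).
$$

The means of $\cos^2$ and of $\cos^2\log\cos^2$ over a period are $\frac12$ and $\frac12-\log2$. Averaging the oscillation gives $\int_0^\infty F_n\,dv\to1$ and

$$
-\int_0^\infty F_n\log F_n\,dv\ \longrightarrow\
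-\frac2\pi\int_0^{\pi/2}\Big(\log\frac4{\pi\tan\beta}+1-2\log2\Big)d\beta=\log\pi-1.
$$

The mass of $F_n$ on $v<0$ thus tends to zero. On compact subsets of that half-line $F_n$ is uniformly bounded, so $|F_n\log F_n|\lesssim_{\text{set}}F_n^{1/2}$ and their contribution to the entropy tends to zero too.

The value of $S_n$ now follows from (11), with $\Delta=0$ and $H(Y_0)=1$. ∎

### 3.2. The Student-r case

**Theorem 4.** *Let $\Psi^2$ be proportional to $(1-x^tx)_+^{(m-n)/2}$, where $m=n+\lambda$ and $\lambda\ge0$ is fixed. Then*

$$
\lim_{n\to\infty}\frac{S(\Psi)}n=\log(\pi e)+\frac12\left[\psi\Big(1+\frac\lambda4\Big)-\psi\Big(\frac12+\frac\lambda4\Big)\right].
$$

**Proof.** The wave function is log-concave, so (12) applies. The pdf of $Y$ is proportional to $e^y(1-e^{2y/n})^{\lambda/2}$ on $y<0$. By dominated convergence, $g$ converges in $L^2$ to a multiple of $|y|^{\lambda/4}e^{y/2}\mathbf 1_{y<0}$.

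Hence $\Phi$ converges pointwise to the characteristic function of a variable $T_\infty$ whose pdf is proportional to $(1+4\tau^2)^{-1-\lambda/4}$. Since $0\le\Phi(t)-e^{-t/2}\le t/2$, dominated convergence in (5) gives

$$
\Delta\to\log2-\tfrac12E\log(1+4T_\infty^2).
$$

Differentiating the identity $\int(1+x^2)^{-s}dx=\sqrt\pi\,\Gamma(s-\frac12)/\Gamma(s)$ at $s=1+\lambda/4$ shows that the last expectation equals $\psi(1+\frac\lambda4)-\psi(\frac12+\frac\lambda4)$. ∎

The limiting excess over the B.B.M.I. is $\log2$ per dimension for $m=n$, and $1-\log2$ for $m=n+2$. The figures of [4] for these two families are drawn for conjugate Rényi indices $q/2$ with $q\ge2.1$. The behavior seen there does not extend to the Shannon case $q=2$.

### 3.3. The general elliptical case

It remains to show that the loss $n\Delta$ in (11) outweighs any gain in $H(Y)+H(V)$, however close $\Psi$ is to the uniform case. This requires bounds that are linear in $\Delta$. We obtain them by writing $\Psi$ as a superposition of indicators of balls. Define

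$$
\omega(a)=|a|\log\frac e{|a|}\quad\text{for }|a|\le1,\qquad \omega(a)=1\quad\text{for }|a|>1.
$$

**Lemma 5.** *There is an absolute constant $\Delta_0>0$ with the following property. If $\Psi$ is isotropic and admissible with $\Delta\le\Delta_0$, then, after a dilation,*

$$
g=\int g_0(\cdot-a)\,\mu(da),\qquad 0\le\mu(\mathbb R)-1\lesssim\Delta,\qquad\int\omega\,d\mu\lesssim\Delta \tag{17}
$$

*for some positive measure $\mu$. Moreover,*

$$
\|g-g_0\|_1\lesssim\Delta,\qquad g(y)\lesssim e^{-|y|/8}. \tag{18}
$$

**Proof.** The representation of $g$ holds almost everywhere with $\mu(da)=e^{a/2}\,(-dw(a))$. It gives

$$
\Phi(t)=\iint e^{-|t+a-b|/2}\,\mu(da)\mu(db),\qquad
\mu(\mathbb R)^2=\frac14\Big(\int g\Big)^2=\frac12\int_0^\infty\Phi(t)\,dt. \tag{19}
$$

Write $d=|a-b|$. We treat the pairs with $d>1$ and with $d\le1$ separately.

Let $\eta=\log R(1)\ge0$, with $R$ as in (7). Since $R$ is nondecreasing, (4) and (5) give $\Delta\ge\eta\int_1^\infty e^{-t}t^{-1}dt$, so $\eta\lesssim\Delta$. By Prékopa's theorem $\Phi$ is log-concave, and hence so is $R$. Therefore $R(t)\le e^{\eta(1+t)}$ for $t\ge0$. For small $\Delta_0$, (19) now yields

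$$
\mu(\mathbb R)^2\le\frac{e^\eta}{1-2\eta}\le1+C\Delta.
$$

Since $\Phi(0)=1$, we obtain

$$
0\le\iint\big(1-e^{-d/2}\big)\,\mu(da)\mu(db)=\mu(\mathbb R)^2-1\lesssim\Delta. \tag{20}
$$

This controls the total mass and the pairs with $d>1$.

Next, symmetrize (19) in $a$ and $b$, and subtract $e^{-t/2}\Phi(0)$. For $t\ge0$ this gives

$$
\Phi(t)-e^{-t/2}=\iint\frac{e^{-|t-d|/2}-e^{-(t+d)/2}}2\,\mu(da)\mu(db).
$$

The integrand is nonnegative, and for $t\ge d$ it equals $e^{-t/2}\sinh(d/2)$. By (4),

$$
\Delta\ge\iint\frac d2\left(\int_d^\infty\frac{e^{-t}}t\,dt\right)\mu(da)\mu(db)\gtrsim\iint_{d\le1}\omega(d)\,\mu(da)\mu(db).
$$

Together with (20), this proves $\iint\omega(a-b)\,\mu(da)\mu(db)\lesssim\Delta$. As $\mu(\mathbb R)\ge1$, some $b$ satisfies $\int\omega(a-b)\,\mu(da)\lesssim\Delta$. A dilation moves $b$ to $0$, which proves (17).

We can now write

$$
g-g_0=\int\big(g_0(\cdot-a)-g_0\big)\,\mu(da)+\big(\mu(\mathbb R)-1\big)g_0. \tag{21}
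$$

Since $\|g_0(\cdot-a)-g_0\|_1=4(1-e^{-|a|/2})\lesssim\omega(a)$, the first bound in (18) follows.

For small $\Delta_0$, that bound forces $g\ge\frac12$ at some point of $[-1,0]$. It also forces $g\le\frac14$ at some point of each of $[-5,-4]$ and $[0,1]$. Log-concavity and (13) then give the second bound in (18). ∎

The pdf of $V_0$ has infinitely many zeros. For this reason we compare entropies through the amplitudes, whose squares are the pdfs.

**Lemma 6.** *Let $\gamma$ and $\gamma_0$ be real functions on $\mathbb R$ whose squares are pdfs with finite first moments. Assume that $|\gamma_0(x)|\le Me^{-|x|/2}$, with $M\ge1$. Then*

$$
H(\gamma^2)-H(\gamma_0^2)\le CM^2\int|\gamma-\gamma_0|\,e^{-|x|/2}dx+\int|x|\,(\gamma^2-\gamma_0^2)\,dx.
$$

**Proof.** Put $z=|\gamma|e^{|x|/2}$ and $F(z)=-z^2\log z^2$. Then

$$
H(\gamma^2)=\int F(z)\,e^{-|x|}dx+\int|x|\,\gamma^2dx.
$$

The same formula holds for $\gamma_0$, with $z_0=|\gamma_0|e^{|x|/2}\le M$. We have $|F'|\lesssim M^2$ on $[0,M]$, and $F$ decreases on $[M,\infty)$. Hence $F(z)-F(z_0)\le CM^2|z-z_0|$ for every $z\ge0$. Integration against $e^{-|x|}$ gives the claim. ∎

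**Theorem 7.** *There are absolute constants $n_0$ and $c>0$ such that the following holds for $n\ge n_0$. Every admissible elliptical wave function, and in particular every elliptical log-concave $\Psi\ge0$, satisfies*

$$
S(\Psi)\le S_n-c\,n\,\inf_{\mathcal E}\left\|\Psi^2-\frac{\mathbf 1_{\mathcal E}}{|\mathcal E|}\right\|_1.
$$

*The maximum $S_n$ is less than $n\log(2\pi e)$. It is attained if and only if $X$ is uniform on an ellipsoid.*

**Proof.** We may assume that $\Psi$ is isotropic. We will show that, for large $n$,

$$
S_n-S(\Psi)\ge\frac{n\Delta}2,\qquad
\inf_{\mathcal E}\left\|\Psi^2-\frac{\mathbf 1_{\mathcal E}}{|\mathcal E|}\right\|_1\lesssim\Delta. \tag{22}
$$

All the assertions then follow, using Theorem 1 for the case of equality and Theorem 3 for the value of $S_n$.

If $\Delta>\Delta_0$, the first inequality follows from (12). The second holds because its left-hand side is at most $2$.

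Suppose now that $\Delta\le\Delta_0$, and dilate $\Psi$ as in Lemma 5. By (18),

$$
\int(1+|y|)\,|g^2-g_0^2|\,dy\le\|g-g_0\|_1\,\sup_y\,(1+|y|)\big(g(y)+g_0(y)\big)\lesssim\Delta. \tag{23}
$$

The $L^1$ distance between two isotropic pdfs equals that between the corresponding pdfs of $Y$, so (23) proves the second inequality in (22). Lemma 6 with $M=1$, together with (18) and (23), gives

$$
H(Y)-H(Y_0)\lesssim\Delta. \tag{24}
$$

We turn to $H(V)$. By (15) and (16), every $h\in L^2$ satisfies

$$
|\widetilde h(v)|\lesssim n^{1/6}e^{v/2}\int|h(y)|\,e^{y/(2n)}dy. \tag{25}
$$

Apply this to $g$ and $g_0$, using (18) and $n\ge8$. Apply also (15) directly to $\widetilde g_0$ for $v\ge0$. This gives

$$
|\widetilde g(v)|\lesssim n^{1/6}e^{v/2},\qquad|\widetilde g_0(v)|\lesssim n^{1/6}e^{-|v|/2}. \tag{26}
$$

Consider the norm

$$
\mathcal N(\gamma)=\int_{-\infty}^0|\gamma(v)|\,e^{v/4}dv+\int_0^\infty|\gamma(v)|\,e^{-v/2}dv,
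$$

which satisfies $\mathcal N(\gamma)\lesssim\|\gamma\|_2$. Let $\delta_a$ be the image of $g_0(\cdot-a)-g_0$ under the isometry (16). For $0<|a|\le1$, (25) and a direct computation give

$$
|\delta_a(v)|\lesssim n^{1/6}|a|\,e^{v/2},\qquad\|\delta_a\|_2^2=2\big(1-e^{-|a|/2}\big)\le|a|.
$$

Use the pointwise bound for $v\le\log(1/|a|)$, and the Cauchy–Schwarz inequality beyond that point. The result is

$$
\mathcal N(\delta_a)\lesssim n^{1/6}|a|\Big(1+\log\frac1{|a|}\Big)+|a|\lesssim n^{1/6}\omega(a).
$$

For $|a|>1$ the bound $\mathcal N(\delta_a)\lesssim n^{1/6}\omega(a)$ follows from $\|\delta_a\|_2\le2$. Thus (17) and (21) yield

$$
\mathcal N(\widetilde g-\widetilde g_0)\lesssim n^{1/6}\Delta. \tag{27}
$$

To apply Lemma 6 we still need the moment term. Write $|V|=V+2V^-$, where $V^-=\max(-V,0)$. By (5) and (23),

$$
EV-EV_0=-\Delta-\frac{EY-EY_0}n\lesssim\Delta.
$$

By (26) and (27),

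$$
EV^--EV_0^-\le\int_{-\infty}^0|v|\,\big(|\widetilde g|+|\widetilde g_0|\big)\,|\widetilde g-\widetilde g_0|\,dv
\lesssim n^{1/6}\mathcal N(\widetilde g-\widetilde g_0)\lesssim n^{1/3}\Delta.
$$

Lemma 6 with $M=Cn^{1/6}$ therefore gives

$$
H(V)-H(V_0)\lesssim n^{1/2}\Delta. \tag{28}
$$

Inserting (24) and (28) into (11), we obtain $S_n-S(\Psi)\ge(n-Cn^{1/2})\Delta$. This proves (22) for large $n$. ∎

### 3.4. Discussion

The constant $2\pi e$ was obtained above from a computation specific to isotropic functions. The next three results show that this constant, or at least a bound linear in $n$, persists under much weaker symmetry.

#### 3.4.1. Block-isotropic wave functions

Split $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$. We call $\Psi$ *block-isotropic* if it depends only on the Euclidean norms of the $k$ blocks.

**Theorem 8.** *There is an absolute constant $C$ such that, in every dimension, each block-isotropic log-concave $\Psi\ge0$ satisfies*

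$$
S(\Psi)\le n\log(2\pi e)+Ck\log\frac{en}k.
$$

*If in addition $X$ is uniform on a convex body, then $S(\Psi)\ge n\log(2\pi e)-Ck\log\frac{en}k$.*

**Proof.** Denote the blocks by $X_j$ and $\widetilde X_j$, and define $Y_j$ and $V_j$ by (3) in dimension $n_j$.

Fix $j$ and condition $X$ on the other blocks. The normalized sections of $\Psi$ are isotropic and log-concave on $\mathbb R^{n_j}$. By Parseval's identity in the other blocks, the law of $\widetilde X_j$ is the average of the conjugate laws of these sections.

We may therefore average (5) over the sections. Writing $\Delta_j\ge0$ for the average of $\Delta$, and using polar coordinates in each block, we get

$$
S(\Psi)=\sum_j\big(A_{n_j}-n_j\Delta_j\big)+H(Y_1,\dots,Y_k)+H(V_1,\dots,V_k). \tag{29}
$$

By Theorem 2, $\sum_jA_{n_j}=n\log(2\pi e)+O(k)$.

The marginal law of $X_j$ is isotropic and log-concave, so (10) gives $\operatorname{Var}Y_j\le2n_j$. Averaging (6) with $b=E\log\|X_j\|$ gives $\operatorname{Var}V_j\lesssim1$. By subadditivity, the last two terms of (29) add up to at most $\frac12\sum_j\log n_j+Ck$. Since $\sum_j\log n_j\le k\log(n/k)$, the upper bound follows.

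In the uniform case every section is a ball, so each $\Delta_j$ vanishes. Moreover,

$$
H(Y_1,\dots,Y_k)\ge\sum_jH(Y_j\mid Y_i,\ i\ne j)=k.
$$

Let $(T_1,\dots,T_k)$ be conjugate to $(Y_1,\dots,Y_k)$, the wave function being the square root of the pdf. Each $T_j$ has characteristic function $e^{-|t|/2}$, and hence entropy $\log(2\pi)$. Applying (9) in each block and the B.B.M.I. in $\mathbb R^k$, we find

$$
H(V_1,\dots,V_k)\ge k\log(\pi e)-k\log(2\pi)-\sum_j\log n_j.
$$

Inserting these bounds into (29) proves the lower bound. ∎

When $k=o(n)$, the uniform distribution on every block-isotropic convex body therefore has entropy rate $\log(2\pi e)+o(1)$, and no nonnegative log-concave wave function with the same symmetry has a larger limiting rate. At the other extreme, $k=n$ gives $S\le Cn$ for all nonnegative log-concave wave functions that are even in each coordinate.

#### 3.4.2. Uniform distributions on polytopes

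**Theorem 9.** *If $\Psi\ge0$ and $X$ is uniform on a convex polytope $P\subset\mathbb R^n$ with $N$ facets, then*

$$
S(\Psi)\le n\log\frac{8\pi e^2N}n.
$$

**Proof.** We may assume that $|P|=1$, so that $\Psi=\mathbf 1_P$ and $H(X)=0$. Put $\varepsilon=n/(4N)\le\frac14$ and $1/q=\frac12+\varepsilon$. Consider the de la Vallée Poussin window

$$
\chi=\varepsilon^{-n}\,\mathbf 1_{(1+\varepsilon)P}*\mathbf 1_{-\varepsilon P}.
$$

It equals $1$ on $P$, by convexity. Young's inequality gives $\|\widehat\chi\|_2\le(1+\varepsilon)^{n/2}$, and the Cauchy–Schwarz inequality gives $\|\widehat\chi\|_1\le\big(2\pi(1+\varepsilon)/\varepsilon\big)^{n/2}$. By Hölder's inequality,

$$
\|\widehat\chi\|_q\le(1+\varepsilon)^{n/2}(2\pi/\varepsilon)^{n\varepsilon}.
$$

The function $\Psi$ is the product of $\chi$ with the indicators of $N$ half-spaces. By the theorem of Hollenbeck and Verbitsky [17], each of these indicators is a Fourier multiplier on $L^q$ with norm $1/\sin(\pi/q)=1/\cos(\pi\varepsilon)\le e^{6\varepsilon^2}$.

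The Shannon entropy is at most the Rényi entropy of order $q/2<1$, which equals $\varepsilon^{-1}\log\|\widehat\Psi\|_q$. Hence

$$
H(\widetilde X)\le6N\varepsilon+\frac n2+n\log\frac{2\pi}\varepsilon=n\log\frac{8\pi e^2N}n.
$$

This is the stated bound. ∎

#### 3.4.3. Exponential wave functions on cones

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior that contains no line. Let $\Omega$ be the interior of its dual cone, and let $a\in\Omega$. Define

$$
L(z)=\int_{\mathcal K}e^{-z^tx}dx\quad(\operatorname{Re}z\in\Omega),\qquad
\Psi(x)=L(a)^{-1/2}\,e^{-a^tx/2}\,\mathbf 1_{\mathcal K}(x).
$$

**Theorem 10.** *If $L$ has a holomorphic logarithm with bounded imaginary part on the tube $\operatorname{Re}z\in\Omega$, then*

$$
S(\Psi)=n\log(2\pi e).
$$

*This hypothesis holds for orthants, for Lorentz cones, for cones of real positive semidefinite matrices, and for every $\mathcal K$ when $n=3$.*

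**Proof.** We have $\widehat\Psi(p)=(2\pi)^{-n/2}L(a)^{-1/2}L(a/2+ip)$. Also $E\,a^tX=n$, by the homogeneity of $L$. Hence

$$
S(\Psi)=n\log(2\pi e)+2\log L(a)-2E\log|L(a/2+i\widetilde X)|. \tag{30}
$$

We evaluate the last term through the reproducing property of the Poisson–Szegő kernel $|\widehat\Psi|^2$.

For $t>0$, the function $F(z)=L(a/2+z)^{1+t}$ is holomorphic on the tube, and $|F(z)|\le L(a/2)^t|L(a/2+z)|$. It therefore belongs to the Hardy space $H^2$ of the tube. By the Paley–Wiener theorem [18, Ch. III, Theorem 3.1], $F$ is the Laplace transform of some $f\in L^2(\mathcal K)$. Parseval's identity gives

$$
(2\pi)^{-n}\int F(ip)\,\overline{L(a/2+ip)}\,dp=\int_{\mathcal K}f(x)\,e^{-a^tx/2}dx=F(a/2).
$$

In other words, $E\,L(a/2+i\widetilde X)^t=L(a)^t$.

The modulus and the argument of $L(a/2+ip)$ are both bounded. Taking real parts thus gives $E|L(a/2+i\widetilde X)|^t=L(a)^t+O(t^2)$. Subtract $1$, divide by $t$, and let $t\downarrow0$. Monotone convergence yields $E\log|L(a/2+i\widetilde X)|=\log L(a)$, and (30) gives the result.

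It remains to check the examples. Since the tube is convex, it is enough to show that $L$ does not vanish and that its argument stays uniformly bounded along the segments from $b\in\Omega$ to $b+ip$.

For the first three families, $L$ is a constant times a negative power of a polynomial $Q$. This polynomial is respectively $z_1\cdots z_n$, $z_1^2-z_2^2-\dots-z_n^2$ and $\det z$. In each case

$$
Q(b+itp)=Q(b)\prod_j(1+it\lambda_j)
$$

with real numbers $\lambda_j$, which proves the claim.

For $n=3$, integration along rays gives

$$
L(b+ip)=c_b\int_\Sigma(1+ip^tx)^{-3}dx,
$$

where $c_b>0$ and $\Sigma=\mathcal K\cap\{b^tx=1\}$ is a planar convex body. The case where $p^tx$ is constant on $\Sigma$ is immediate. Otherwise the density of $p^tx$ on $\Sigma$ is concave on an interval $[s_0,s_1]$. It is therefore a mixture of triangular densities with knots $s_0\le s\le s_1$.

The integral of $(1+iu)^{-3}$ against such a triangular density is $[(1+is_0)(1+is)(1+is_1)]^{-1}$. Hence, for some positive measure $\rho$,

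$$
L(b+itp)=\frac1{1+its_0}\cdot\frac1{1+its_1}\cdot\int\frac{\rho(ds)}{1+its},\qquad0\le t\le1.
$$

All three factors have positive real part. Thus $L$ does not vanish, and $|\arg L|<3\pi/2$. ∎

## 4. Concluding remarks and discussion

In high dimension, the entropy rate of a nonnegative elliptical log-concave wave function lies between $\log(\pi e)$ and $\log(2\pi e)$. Both constants are sharp. The minimizers are Gaussian and the maximizers are uniform. The position of a given wave function in this range is determined, up to $O(n^{-1}\log n)$, by the quantity $\Delta$ in (5), which measures the overlap of $\Psi$ with its dilates. In particular, ellipticity does not force asymptotic equality in the B.B.M.I., even when it is combined with log-concavity.

Two points are not settled here. First, we have not computed $n_0$, and we do not know whether the uniform distribution is the elliptical log-concave maximizer in every dimension. Second, Theorems 7 to 10 lead us to conjecture that

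$$
H(X)+H(\widetilde X)\le n\log(2\pi e)
$$

for every nonnegative log-concave wave function in every dimension. By Theorem 10, this bound could not be lowered for any $n$. We have not proved it, nor even a bound $Cn$ valid for the whole log-concave class.

## References

[1] I. Białynicki-Birula, J. Mycielski, Uncertainty relations for information entropy in wave mechanics, Comm. Math. Phys. 44 (1975) 129–132.

[2] W. Beckner, Inequalities in Fourier analysis, Ann. of Math. 102 (1975) 159–182.

[3] S. Abe, A. K. Rajagopal, Information theoretic approach to statistical properties of multivariate Cauchy–Lorentz distributions, J. Phys. A 34 (2001) 8727–8731.

[4] S. Zozor, C. Vignat, On classes of non-Gaussian asymptotic minimizers in entropic uncertainty principles, Physica A 375 (2007) 499–517; arXiv:math/0605510.

[5] D. Puertas-Centeno, I. V. Toranzo, J. S. Dehesa, Heisenberg and entropic uncertainty measures for large-dimensional harmonic systems, arXiv:1704.03677.

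[6] D. Puertas-Centeno, N. M. Temme, I. V. Toranzo, J. S. Dehesa, Entropic uncertainty measures for large dimensional hydrogenic systems, arXiv:1709.09489.

[7] S. Bobkov, M. Madiman, Reverse Brunn–Minkowski and reverse entropy power inequalities for convex measures, J. Funct. Anal. 262 (2012) 3309–3339.

[8] S. Artstein-Avidan, B. Klartag, C. Schütt, E. Werner, Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality, J. Funct. Anal. 262 (2012) 4181–4204.

[9] S. R. Gadre, R. D. Bendale, Maximization of atomic information-entropy sum in configuration and momentum spaces, Int. J. Quantum Chem. 28 (1985) 311–314.

[10] M. Christ, On an extremization problem concerning Fourier coefficients, arXiv:1506.00153.

[11] W. Beckner, Pitt's inequality and the uncertainty principle, Proc. Amer. Math. Soc. 123 (1995) 1897–1905.

[12] D. Yafaev, Sharp constants in the Hardy–Rellich inequalities, J. Funct. Anal. 168 (1999) 121–144.

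[13] R. Edwin, Fourier inequalities and sign uncertainty II, arXiv:2611.08224.

[14] C. Borell, Complements of Lyapunov's inequality, Math. Ann. 205 (1973) 323–331.

[15] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

[16] L. J. Landau, Bessel functions: monotonicity and bounds, J. London Math. Soc. 61 (2000) 197–215.

[17] B. Hollenbeck, I. E. Verbitsky, Best constants for the Riesz projection, J. Funct. Anal. 175 (2000) 370–392.

[18] E. M. Stein, G. Weiss, Introduction to Fourier Analysis on Euclidean Spaces, Princeton University Press, 1971.
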